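# A short proof of the global convergence of the modified Fletcher–Reeves method with Armijo-type line search

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Zhou and Li proved that their modified Fletcher–Reeves method with Armijo-type line search satisfies $\liminf_k\|g_k\|=0$ for a continuously differentiable, possibly nonconvex, function whose initial level set is bounded and whose gradient is Lipschitz continuous near that set. We give a shorter proof, which needs no lower bound on the steplength, no Zoutendijk condition and no divergent series. It rests on one inequality, which shows that the scaled search directions are bounded if the gradients stay away from zero. Besides continuous differentiability, the proof requires only that the function be bounded below and that its gradient satisfy a one-sided Lipschitz condition on the initial level set. Under these assumptions it also covers the standard Armijo and Wolfe line searches.

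**Mathematics Subject Classification** 90C30 · 65K05

## 1 Introduction

Throughout, $f:R^n\to R$ is a continuously differentiable function with gradient $g$, and the problem to be solved is

$$\min f(x),\quad x\in R^n. \tag{1.1}$$

From a starting point $x_0$, a conjugate gradient method moves along directions $d_k$ with steplengths $\alpha_k>0$:

$$x_{k+1}=x_k+\alpha_kd_k,\quad k=0,1,\ldots. \tag{1.2}$$

We write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm. The method of Fletcher and Reeves (FR) [5] takes $d_0=-g_0$ and $d_k=-g_k+\beta_k^{FR}d_{k-1}$, where

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}. \tag{1.3}$$

Its global convergence is due to Zoutendijk [10] for exact line search and to Al-Baali [1] for the strong Wolfe line search with curvature parameter below $1/2$. Backtracking alone may produce an uphill FR direction. Zhang, Zhou and Li [8] removed this difficulty by rescaling the gradient term in $d_k$. They proved that the resulting modified FR (MFR) method, with an Armijo-type line search, satisfies $\liminf_k\|g_k\|=0$ if the initial level set is bounded and $g$ is Lipschitz continuous near it [8, Theorem 3.3]. Related descent methods are surveyed in [7].

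The proof in [8] follows the pattern of [1,4,10] and has three stages. First, an analysis of two cases gives $\alpha_k\ge c\|g_k\|^2/\|d_k\|^2$ for large $k$. Second, this bound yields the Zoutendijk condition

$$\sum_{k\ge0}\frac{\|g_k\|^4}{\|d_k\|^2}<\infty. \tag{1.4}$$

Third, if the gradients stay away from zero, then $\|d_k\|^2/\|g_k\|^4=O(k)$, and the divergence of the harmonic series contradicts (1.4). The MFR direction can also be written with an orthogonal projection, in the form used by Cheng [3]. The estimate of the third stage then follows from Pythagoras' theorem, but all three stages remain.

Recently, Lucambio Pérez and Prudente [6, Theorem 4.3] studied FR-type methods for vector optimization with Wolfe line searches. They control the growth of the directions by the decrease of the objective, through a convergent product $\prod(1+\xi_k)$. This is the closest precedent we know for the estimate used below. Their recursion also contains an additive constant, so it again leads to linear growth, the harmonic series and the Zoutendijk condition.

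In this paper, we show that the MFR directions satisfy a recursion with no additive term. If the gradients stay away from zero, then $d_k/\|g_k\|^2$ is in fact *bounded*, and the three stages become unnecessary. The reason is that the MFR scaling parameter is bounded above by a multiple of the preceding step, a fact that the proof in [8] does not use.

The remaining ingredients are known. Scaling by $\|g_k\|^2$ is classical for the FR method, and the descent identity (2.5) is from [8]. Passing to the limit at a rejected trial step is the textbook argument for the Armijo rule [2, Proposition 1.2.1]. The plan of bounding the directions and then examining a rejected step was used in [9] for a modified Polak–Ribière–Polyak method. There the bound comes from a contraction, which is unavailable here because $\beta_k^{FR}$ need not be small for short steps. Our proof does not invoke any of these results.

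Section 2 recalls the method, and Sect. 3 proves the convergence theorem. Section 4 extends it to other line searches, including the backtracking rules tested numerically in [8].

## 2 Algorithm

The MFR direction of [8] is

$$d_k=\begin{cases}-g_k,&\text{if } k=0,\\ -\theta_kg_k+\beta_k^{FR}d_{k-1},&\text{if } k>0,\end{cases}\qquad \theta_k=\frac{d_{k-1}^Ty_{k-1}}{\|g_{k-1}\|^2}. \tag{2.1}$$

**Algorithm 1** (MFR method with Armijo-type line search [8])

**Step 0** Fix $\delta_1,\rho\in(0,1)$, $\delta_2\ge0$ and $x_0\in R^n$. Set $k=0$.

**Step 1** If $g_k=0$, stop. Otherwise form $d_k$ from (2.1).

**Step 2** Let $\alpha_k$ be the first number $\alpha$ in the list $1,\rho,\rho^2,\ldots$ for which

$$f(x_k+\alpha d_k)\le f(x_k)+\delta_1\alpha g_k^Td_k-\delta_2\alpha^2\|d_k\|^2. \tag{2.2}$$

**Step 3** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

In [8], $\delta_2$ is required to be positive. The trial steps are printed there as $\rho^{-j}$, but $\rho^j$ is what the proof in [8] uses. If the algorithm stops, it has found a stationary point, so we assume from now on that $g_k\ne0$ for all $k$.

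It is convenient to rescale the direction and the steplength:

$$u_k=\frac{d_k}{\|g_k\|^2},\qquad t_k=\alpha_k\|g_k\|^2,\qquad\text{so that}\quad x_{k+1}=x_k+t_ku_k. \tag{2.3}$$

Dividing the formula for $d_{k+1}$ by $\|g_{k+1}\|^2$ gives

$$u_{k+1}=u_k-\theta_{k+1}\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad \theta_{k+1}=u_k^Ty_k. \tag{2.4}$$

Hence $g_{k+1}^Tu_{k+1}=g_{k+1}^Tu_k-y_k^Tu_k=g_k^Tu_k$. Since $g_0^Tu_0=-1$, we have

$$g_k^Tu_k=-1\quad\text{for all }k. \tag{2.5}$$

Thus Step 2 tries $t=\|g_k\|^2,\ \rho\|g_k\|^2,\ldots$ in turn, and $t_k$ is the first of these values for which

$$f(x_k+tu_k)\le f(x_k)-\delta_1t-\delta_2t^2\|u_k\|^2. \tag{2.6}$$

By (2.5) and $\delta_1<1$, every sufficiently small $t>0$ passes this test, so the line search terminates.

## 3 Global convergence

Let $\Omega=\{x\in R^n\mid f(x)\le f(x_0)\}$. By (2.6), all iterates lie in $\Omega$.

**Assumption A**

(1) The function $f$ is bounded below on $\Omega$.

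(2) There is a constant $L>0$ such that

$$(g(x)-g(y))^T(x-y)\le L\|x-y\|^2,\quad\forall x,y\in\Omega. \tag{3.1}$$

The hypotheses of [8] imply Assumption A. Indeed, if $\Omega$ is bounded, then it is compact, which gives (1). Lipschitz continuity of $g$ gives (2) by the Cauchy–Schwarz inequality. Theorem 3.2 below therefore contains [8, Theorem 3.3].

**Lemma 3.1** *Under Assumption A, the sequences generated by Algorithm 1 satisfy, for all $k\ge0$,*

$$\|u_{k+1}\|^2\le\Big(1+\frac{2Lt_k}{\|g_{k+1}\|^2}\Big)\|u_k\|^2. \tag{3.2}$$

*Proof* By (2.4) and (2.5),

$$\|u_k\|^2=\Big\|u_{k+1}+\theta_{k+1}\frac{g_{k+1}}{\|g_{k+1}\|^2}\Big\|^2\ge\|u_{k+1}\|^2-\frac{2\theta_{k+1}}{\|g_{k+1}\|^2}.$$

Since $x_{k+1}-x_k=t_ku_k$, inequality (3.1) gives $\theta_{k+1}=u_k^Ty_k\le Lt_k\|u_k\|^2$, and (3.2) follows. ∎

**Theorem 3.2** *Under Assumption A, the sequence generated by Algorithm 1 satisfies*

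$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.3}$$

*Proof* Otherwise there is an $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k$. By (2.6), $\delta_1t_k\le f(x_k)-f(x_{k+1})$, so $T=\sum_kt_k$ is finite. Lemma 3.1 and $1+s\le e^s$ then give

$$\|u_k\|^2\le\|u_0\|^2e^{2LT/\varepsilon^2}\quad\text{for all }k. \tag{3.4}$$

In particular, $\sum_k\|x_{k+1}-x_k\|=\sum_kt_k\|u_k\|<\infty$, so $x_k$ converges to some point $\bar x$.

Since $t_k\to0$ while the first trial value $\|g_k\|^2$ is at least $\varepsilon^2$, the value $\tau_k=t_k/\rho$ is tried and fails (2.6) for all large $k$. By (2.5) and the mean-value theorem, there is then a point $z_k$ between $x_k$ and $x_k+\tau_ku_k$ such that

$$(g(z_k)-g_k)^Tu_k=\frac{f(x_k+\tau_ku_k)-f(x_k)}{\tau_k}+1>1-\delta_1-\delta_2\tau_k\|u_k\|^2.$$

Now $\tau_k\to0$ and $u_k$ is bounded, so $z_k$ and $x_k$ both tend to $\bar x$. As $g$ is continuous, letting $k\to\infty$ gives $0\ge1-\delta_1$, a contradiction. ∎

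*Remark* The expansion in Lemma 3.1, with nothing discarded, is the identity

$$\|u_{k+1}\|^2-\|u_k\|^2=\frac{2\theta_{k+1}-\theta_{k+1}^2}{\|g_{k+1}\|^2},$$

which also appears in [8]. There the numerator is bounded by $1$. This allows $\|u_k\|^2$ to grow linearly, and a quantitative bound on the steplengths is needed to compensate. We bound the numerator by $2\theta_{k+1}\le2Lt_k\|u_k\|^2$ instead. After that, the only fact needed about the line search is that it rejects a step before shortening it.

## 4 Other line searches

Since the algorithm is unchanged, we refer to [8, Sect. 4] for numerical experiments. Those experiments include two backtracking rules outside the scope of [8, Theorem 3.3]. The first is the standard Armijo rule. It is the case $\delta_2=0$, so Theorem 3.2 already covers it. The second starts backtracking from the spectral steplength

$$a_k=\begin{cases}\dfrac{s_{k-1}^Ts_{k-1}}{s_{k-1}^Ty_{k-1}},&\text{if } k\ge1\text{ and } s_{k-1}^Ty_{k-1}>0,\\[2mm] 1,&\text{otherwise},\end{cases}$$

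where $s_{k-1}=x_k-x_{k-1}$. By (3.1), $a_k\ge\min\{1,1/L\}$, so this rule falls under part (i) of the next result.

**Corollary 4.1** *Under Assumption A, (3.3) remains true if Step 2 of Algorithm 1 is replaced by either of the following rules.*

(i) *$\alpha_k$ is the first number in the list $a_k,\rho a_k,\rho^2a_k,\ldots$ that satisfies (2.2), where $\inf_ka_k>0$.*

(ii) *$\alpha_k>0$ satisfies the Wolfe conditions, namely (2.2) with $\delta_2=0$ and $g_{k+1}^Td_k\ge\sigma g_k^Td_k$, where $\sigma\in(\delta_1,1)$ is fixed.*

*Proof* Under both rules, $t_k$ satisfies (2.6). Hence Lemma 3.1 and the first paragraph of the proof of Theorem 3.2 apply unchanged. Under (i), the first trial value of $t$ is at least $\varepsilon^2\inf_ka_k>0$, so the second paragraph applies too. Under (ii), the curvature condition, (2.5), (3.1) and (3.4) give

$$0<1-\sigma\le u_k^Ty_k\le Lt_k\|u_k\|^2\to0,$$

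a contradiction. ∎
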